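# A Maximal-Code Proof of the Non-Stochastic Channel Coding Theorem

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rangi and Franceschetti showed that the $(\epsilon,\delta)$-capacity of an $\epsilon$-noise channel is the supremum of their $\delta$-mutual information, provided that $\delta$ is below the uncertainty of the smallest noise ball. A shorter proof is given, under the same hypotheses. It rests on one observation: a codebook grown greedily until no word can be added is at least as large as every overlap family. The distinction between associated and disassociated variables, and the reduction of one case to the other, are not needed. The argument also covers general and block channels in which every noise set has uncertainty above the tolerance. For product uncertainty functions, it removes the union-bound assumption from a known sufficient condition for a single-letter capacity expression.

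## I. Introduction

This paper gives a short proof of a coding theorem for channels whose noise is described by sets instead of distributions. The model for such theorems is Shannon's identity between the size of the best code and the largest mutual information [1]. For the zero-error capacity [2], Wolf and Wullschleger obtained an identity of this kind from the entropy of a variable common to input and output [3]. Nair obtained one without probability, by counting the classes of an overlap partition [4]. His method was later applied to multiple access channels [5]. A different non-probabilistic theory, based on games, has been proposed by Li [6].

On the geometric side, the $\epsilon$-capacity of Kolmogorov and Tikhomirov counts the disjoint balls that fit in a space [7]. Lim and Franceschetti allowed the balls a bounded average overlap [8]. Rangi and Franceschetti bounded the overlap of each pair, replaced Nair's partition with an overlap family, and proved that the resulting capacity is the supremum of the resulting information [9, Theorem 4]. This is the theorem we reprove. All comparisons and theorem numbers refer to the arXiv text [9]; we have not examined the later journal treatment [10].

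As in the zero-error arguments of [4], [5], the proof in [9] starts from a family of sets and extracts one codeword from each. We choose the code first, with no reference to the family, and ask only that it cannot be enlarged. Maximal codes are classical: they appear in Gilbert's bound [11], in Feinstein's proof of Shannon's theorem [12], and in the fact that a maximal packing is a covering [7]. Our contribution is their application to overlap families.

Section II compares the two proofs. Sections III and IV give the definitions and the only lemma, and Section V proves the coding theorem. Sections VI and VII treat general and memoryless channels. Section VIII contains two examples concerning the hypotheses, and Section IX concludes.

## II. Contributions

To bound information by capacity, the proof in [9] distinguishes associated from disassociated variables. In the disassociated case, it builds a new pair of variables, rescales the tolerance, and shows that the new pair is associated and carries the same information. It then translates association into distinguishability. These steps use Lemmas 1, 3, 5 and 6 of [9]. The construction is repeated in [9, Theorem 5] to remove the restriction on the inputs.

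We replace this chain with Lemma 1, which applies to every input and has a four-sentence proof. Theorems 4 and 5 of [9] then follow together. The lemma also gives more, since *every* maximal codebook inside the input range attains the information of that input. A code can therefore be found without computing an overlap family. For the opposite inequality we keep the observation of [9] that the noise sets of a distinguishable codebook form an overlap family, and we prove it directly. No result of [9] is used.

The proof uses no geometry, so it extends to any channel whose noise sets all have uncertainty above $\delta$. For block channels, the hypothesis printed in [9, Theorem 9] does not always imply this condition, and Example 2 shows that it is insufficient. Finally, Lemma 1 yields the single-letter expression of [9, Theorem 12] under the remaining hypotheses of that theorem, without its union-bound assumption.

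## III. Uncertain variables

We use the framework of [4]. An uncertain variable (UV) is a function on a nonempty set $\Omega$. For UVs $X$ and $Y$ with values in $\mathscr X$ and $\mathscr Y$, the marginal and conditional ranges of $Y$ are

$$
\llbracket Y\rrbracket=\{Y(\omega):\omega\in\Omega\},\qquad
\llbracket Y|x\rrbracket=\{Y(\omega):X(\omega)=x\},\quad x\in\llbracket X\rrbracket .
$$

The ranges of $X$ are defined symmetrically. Logarithms are to base two. For an infinite set $A$, we put $\log|A|=\infty$ and $\delta/|A|=0$.

## IV. $\delta$-Mutual information

Definitions 1–3 are those of [9].

### A. Uncertainty function

**Definition 1.** An *uncertainty function* on a set assigns zero to $\emptyset$ and a finite positive number to every other subset, and is monotone under inclusion.

Monotonicity is equivalent to the strong transitivity of [9]. We fix uncertainty functions $m_{\mathscr X}$ on $\mathscr X$ and $m$ on $\mathscr Y$, with $m(\mathscr Y)=1$. The *overlap* of two sets is the uncertainty of their intersection.

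### B. Association and disassociation between UVs

These notions are needed only to state the theorem in its original form.

**Definition 2.** Let $\mathscr A(Y;X)$ be the set of nonzero values of

$$
m(\llbracket Y|x\rrbracket\cap\llbracket Y|x'\rrbracket)/m(\llbracket Y\rrbracket)
$$

over distinct $x,x'\in\llbracket X\rrbracket$. Define $\mathscr A(X;Y)$ symmetrically, using $m_{\mathscr X}$. The UVs are *associated* at levels $(\delta_1,\delta_2)$ if all elements of $\mathscr A(X;Y)$ are at most $\delta_1$ and all elements of $\mathscr A(Y;X)$ are at most $\delta_2$. They are *disassociated* at these levels if both sets are nonempty and their elements all exceed $\delta_1$ and $\delta_2$, respectively.

### C. $\delta$-mutual information

We denote the level by $\eta\in[0,1]$, keeping $\delta$ for the tolerance of a code. Two points are *$\eta$-connected* if they lie in the first and last terms of a finite sequence of ranges $\llbracket Y|x\rrbracket$ whose consecutive overlaps exceed $\eta\,m(\llbracket Y\rrbracket)$. A sequence of one term is allowed. A set is $\eta$-connected if every two of its points are.

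**Definition 3.** A family of distinct subsets of $\llbracket Y\rrbracket$ that covers $\llbracket Y\rrbracket$ is *$\eta$-admissible* if:

1. every member is $\eta$-connected and contains some range $\llbracket Y|x\rrbracket$;
2. distinct members have overlap at most $\eta\,m(\llbracket Y\rrbracket)$;
3. every range $\llbracket Y|x\rrbracket$ lies in some member.

An *$\eta$-overlap family* is an $\eta$-admissible family of largest cardinality. The information $I_\eta(Y;X)$ is the logarithm of this cardinality, or zero if there is no such family.

In [9], Property 3 is worded in terms of "singly connected sets", and the proofs there take these to be the conditional ranges. We do the same. Example 1 shows that the coding theorem requires this reading.

We now introduce the tool for our proof.

**Definition 4.** For $t\ge0$, a set $\mathcal B\subseteq\llbracket X\rrbracket$ is *$t$-separated* if $m(\llbracket Y|b\rrbracket\cap\llbracket Y|b'\rrbracket)\le t$ for all distinct $b,b'\in\mathcal B$. It is *maximal* if no further point of $\llbracket X\rrbracket$ can be added without losing this property.

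Every $t$-separated set extends to a maximal one. If $\llbracket X\rrbracket$ is countable, go through its points and add each one that preserves separation. In general, apply Zorn's lemma. A maximal set is nonempty, because single points are separated.

**Lemma 1.** *Suppose that*

$$
\eta\,m(\llbracket Y\rrbracket)\le t<m(\llbracket Y|x\rrbracket)\quad\text{for all }x\in\llbracket X\rrbracket. \tag{1}
$$

*Let $\mathcal B$ be a maximal $t$-separated set and $\mathcal D$ an $\eta$-admissible family. For each $b\in\mathcal B$, let $D_b$ be a member containing $\llbracket Y|b\rrbracket$. Then $b\mapsto D_b$ maps $\mathcal B$ onto $\mathcal D$. In particular, $|\mathcal D|\le|\mathcal B|$.*

*Proof.* Any $D\in\mathcal D$ contains some $\llbracket Y|x\rrbracket$. This range has overlap greater than $t$ with $\llbracket Y|b\rrbracket$ for some $b\in\mathcal B$: take $b=x$ if $x\in\mathcal B$, and use maximality otherwise. By monotonicity, $m(D\cap D_b)>t\ge\eta\,m(\llbracket Y\rrbracket)$. Property 2 forces $D=D_b$. ∎

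## V. $(\epsilon,\delta)$-Capacity

Let $\mathscr X=\mathscr Y$ be a totally bounded subset of the unit ball of a normed space. When $x$ is sent over the $\epsilon$-noise channel, the output can be any point of

$$
S_\epsilon(x)=\{y\in\mathscr X:\|x-y\|\le\epsilon\}.
$$

Let $V_\epsilon$ be such a ball of least uncertainty. If the minimum is not attained, read $m(V_\epsilon)$ as the infimum. A *codebook* is a nonempty discrete set $\mathcal X\subseteq\mathscr X$.

**Definition 5** ([9])**.** A codebook $\mathcal X$ is *$(\epsilon,\delta)$-distinguishable* if

$$
m(S_\epsilon(x)\cap S_\epsilon(x'))\le\delta/|\mathcal X|\quad\text{for all distinct }x,x'\in\mathcal X .
$$

The *$(\epsilon,\delta)$-capacity* $C_\epsilon^\delta$ is the supremum of $\log|\mathcal X|$ over these codebooks.

An *input* is a UV $X$ whose range is a codebook. Its output $Y$ satisfies $\llbracket Y|x\rrbracket=S_\epsilon(x)$. Every codebook $\mathcal X$ is the range of an input: use the two coordinate maps on $\{(x,y):x\in\mathcal X,\ y\in S_\epsilon(x)\}$.

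For $\tilde\delta\ge0$, the *feasible set* $\mathscr F_{\tilde\delta}$ consists of the inputs for which $X$ and $Y$ are either disassociated at levels $(0,\tilde\delta/|\llbracket X\rrbracket|)$ or associated at levels $(1,\tilde\delta/|\llbracket X\rrbracket|)$.

**Theorem 1** ([9, Theorems 4 and 5])**.** *For $0<\epsilon\le1$ and $0\le\delta<m(V_\epsilon)$,*

$$
C_\epsilon^\delta
=\sup_{\substack{X\in\mathscr F_{\tilde\delta}\\ 0\le\tilde\delta\le\delta/m(\llbracket Y\rrbracket)}} I_{\tilde\delta/|\llbracket X\rrbracket|}(Y;X)
=\sup_{\substack{X\text{ any input}\\ 0\le\tilde\delta\le\delta/m(\llbracket Y\rrbracket)}} I_{\tilde\delta/|\llbracket X\rrbracket|}(Y;X). \tag{2}
$$

*Proof.* Given an input with codebook $\mathcal X$ and a number $0\le\tilde\delta\le\delta/m(\llbracket Y\rrbracket)$, put

$$
t=\delta/|\mathcal X|,\qquad \eta=\tilde\delta/|\mathcal X| .
$$

Every ball has uncertainty above $\delta$, so (1) holds, and $\eta<1$.

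First, let $\mathcal B$ be a maximal $t$-separated subset of $\mathcal X$. It is distinguishable, because $t\le\delta/|\mathcal B|$. Lemma 1 gives

$$
I_\eta(Y;X)\le\log|\mathcal B|\le C_\epsilon^\delta. \tag{3}
$$

Second, let $\mathcal X$ be any distinguishable codebook, so that $\mathcal X$ itself is $t$-separated. Take $\tilde\delta=\delta/m(\llbracket Y\rrbracket)$, which makes $\eta\,m(\llbracket Y\rrbracket)=t$. The balls $S_\epsilon(x)$, $x\in\mathcal X$, are distinct, since equal balls have overlap above $t$. They cover $\llbracket Y\rrbracket$ and form an $\eta$-admissible family: Property 2 is the separation of $\mathcal X$, and Properties 1 and 3 hold because the members are exactly the conditional ranges. By Lemma 1 with $\mathcal B=\mathcal X$, no admissible family is larger. Hence

$$
I_\eta(Y;X)=\log|\mathcal X|. \tag{4}
$$

Separation also bounds the elements of $\mathscr A(Y;X)$ by $\eta$, and monotonicity bounds those of $\mathscr A(X;Y)$ by $1$. Thus $X\in\mathscr F_{\tilde\delta}$.

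By (4), the capacity is at most the first supremum in (2). The first supremum is at most the second, and by (3) the second is at most the capacity. ∎

The codebook $\mathcal B$ in (3) depends neither on $\tilde\delta$ nor on an overlap family. For finite $\mathcal X$, one pass through the codewords in any order finds it, with at most $\binom{|\mathcal X|}{2}$ evaluations of an overlap. The proof also does not require the capacity to be finite or attained.

## VI. $(N,\delta)$-Capacity of General Channels

Now let $\mathscr X$ be any metric space and $\mathscr Y$ any set. A channel assigns a nonempty noise set $N(x)\subseteq\mathscr Y$ to each $x\in\mathscr X$. Distinguishable codebooks, the capacity $C_N^\delta$, inputs, feasible sets and $V_N$ are defined as in Section V, with $N(x)$ in place of $S_\epsilon(x)$.

**Theorem 2.** *If $0\le\delta<m(N(x))$ for every $x\in\mathscr X$, then (2) holds with $C_N^\delta$ in place of $C_\epsilon^\delta$.*

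*Proof.* The only property of the balls used in the proof of Theorem 1 is that each has uncertainty above $\delta$. That proof therefore applies word for word to the sets $N(x)$. ∎

This contains Theorems 7 and 8 of [9], which assume $\delta<m(V_N)$.

## VII. Capacity of Stationary Memoryless Uncertain Channels

Using $N$ for $n$ symbols gives the channel

$$
N^n(x)=N(x(1))\times\cdots\times N(x(n)),\qquad x\in\mathscr X^n .
$$

Each $\mathscr Y^n$ carries an uncertainty function, again written $m$, with $m(\mathscr Y^n)=1$. We call $m$ a *product* uncertainty function if $m(A_1\times\cdots\times A_n)=\prod_i m(A_i)$ for all $n$ and all $A_i\subseteq\mathscr Y$.

The largest distinguishable rate is $R_{\delta_n}=C_{N^n}^{\delta_n}/n$. The largest information rate $R^I_{\delta_n}$ is $1/n$ times the last supremum in (2), taken for the channel $N^n$ and the tolerance $\delta_n$.

**Corollary 1.** *If $0\le\delta_n<m(N^n(x))$ for all $x\in\mathscr X^n$, then $R_{\delta_n}=R^I_{\delta_n}$, and the supremum defining $R^I_{\delta_n}$ may be restricted to feasible inputs. If the condition holds for every $n$, then the capacities $\inf_nR_{\delta_n}$ and $\sup_nR_{\delta_n}$ equal $\inf_nR^I_{\delta_n}$ and $\sup_nR^I_{\delta_n}$, respectively.*

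*Proof.* Apply Theorem 2 to $N^n$. ∎

Theorem 9 of [9] assumes $\delta_n<m(V_N^n)$, where $V_N^n=V_N\times\cdots\times V_N$. This implies our condition whenever $V_N^n$ has the least uncertainty among the noise sets of $N^n$, as it does for a product uncertainty function.

### A. Single letter expression

**Theorem 3.** *Let $m$ be a product uncertainty function and $0\le\delta_1<m(V_N)$. Suppose that a one-symbol input $\bar X$, with output $\bar Y$, has an $\eta$-overlap family $\mathcal D$ of finite size $K=2^{R_{\delta_1}}$. Put $t=\eta\,m(\llbracket\bar Y\rrbracket)$, and assume that:*

1. *every $N(x)$, $x\in\mathscr X$, lies in a member of $\mathcal D$;*
2. *$(K+1)\,t\le\delta_1$;*
3. *$0\le\delta_n\le t^n$ for all $n>1$.*

*Then $\sup_nR_{\delta_n}=\log K=I_\eta(\bar Y;\bar X)$.*

*Proof.* For each symbol $x$, choose a member $D_x\supseteq N(x)$. Enlarging the range of $\bar X$ to all of $\mathscr X$ leaves $\llbracket\bar Y\rrbracket$ unchanged and keeps $\mathcal D$ admissible, by the first assumption. Since $t\le\delta_1<m(V_N)$, Lemma 1 applies to the whole alphabet. We claim that

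$$
D_u=D_v\ \Longrightarrow\ m(N(u)\cap N(v))>t. \tag{5}
$$

If (5) fails, then $u\ne v$, and $\{u,v\}$ extends to a maximal $t$-separated set $\mathcal B$. The map $b\mapsto D_b$ sends $\mathcal B$ onto $\mathcal D$ and is not injective, so $|\mathcal B|\ge K+1$. By the second assumption, any $K+1$ points of $\mathcal B$ form a distinguishable codebook. This contradicts $R_{\delta_1}=\log K$.

Now let $n>1$. A codebook with more than $K^n$ words contains distinct words $u,v$ with $D_{u(i)}=D_{v(i)}$ for every $i$. By (5) and the product rule, their noise sets have overlap above $t^n\ge\delta_n$, so the codebook is not distinguishable. Hence $R_{\delta_n}\le\log K$ for all $n$, with equality at $n=1$. ∎

The pigeonhole step comes from the proof of [9, Theorem 12]. That theorem takes $\eta=\bar\delta/M$, where $M=|\llbracket\bar X\rrbracket|$, and assumes

$$
\bar\delta\,(1+1/M)\le\delta_1/m(\llbracket\bar Y\rrbracket),\qquad
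\delta_n\le(\bar\delta\,m(V_N)/M)^n\quad(n>1).
$$

These imply our second and third assumptions, because $K\le M$ by Lemma 1 and $m(V_N)\le m(\llbracket\bar Y\rrbracket)$. It also assumes the union bound $m(A\cup B)\le m(A)+m(B)$, which we have not used. If $K$ is infinite, its conclusion already follows from the term $n=1$.

## VIII. Examples

Neither example is needed for the proofs above. The first explains the reading of Property 3, and the second the hypothesis of Corollary 1.

**Example 1.** Let $\mathscr X$ be the vertices of a regular hexagon on the Euclidean unit circle, labelled modulo 6. With $\epsilon=1$, we have $S_\epsilon(i)=\{i-1,i,i+1\}$. Take $m(A)=(|A|/6)^2$ and $\delta=1/12$, which is below $m(V_\epsilon)=1/4$.

The distinguishable codebooks of size three are $\{0,2,4\}$ and $\{1,3,5\}$. A larger one would need overlaps below $1/36$, hence disjoint balls, which is impossible. Thus $C_\epsilon^\delta=\log3$.

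Suppose Property 3 were imposed on every set whose points lie *pairwise* in conditional ranges. We show that no family allowed in (2) could then have three or more members. Such members cannot be pairwise disjoint, since each contains a ball. Hence $\eta\,m(\llbracket Y\rrbracket)\ge1/36$, which forces $|\mathcal X|\le3$. By Lemma 1, $\mathcal X$ is then a distinguishable triple, say $\{0,2,4\}$.

No two of its balls have overlap above $1/36$, so two points are $\eta$-connected only if they share a ball. The points $1,3,5$ share balls pairwise, so some member would contain all three. That member also contains a codeword, and therefore two opposite vertices. These share no ball, contradicting Property 1. Under this reading, both suprema in (2) would be at most $1<\log3$.

**Example 2.** Let $\mathscr X=\{1,2,3\}$ and $\mathscr Y=\{a,b\}$, with $N(1)=\{a\}$ and $N(2)=N(3)=\{b\}$. Put $m(\{a\})=0.4$ and $m(\{b\})=0.6$. On $\mathscr Y^2$, let $m$ be the measure with mass $0.97$ at $(a,a)$ and $0.01$ at each other point. Then $\delta_2=1/2$ satisfies $\delta_2<m(V_N^2)=0.97$.

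The noise sets of distinct words have overlap at most $0.01<\delta_2/9$. All nine words therefore form a distinguishable codebook, and $R_{\delta_2}=\log3$. However, every noise set is a single point, and so is every member of an admissible family. Such a family has at most four members, so $R^I_{\delta_2}\le1$. The condition $\delta_n<m(V_N^n)$ alone thus does not give the block coding theorem for an arbitrary uncertainty function.

## IX. Conclusion

When every noise set has uncertainty above the tolerance, the non-stochastic coding theorem follows from a single comparison. A maximal codebook maps onto every admissible family, and the noise sets of a distinguishable codebook attain this bound. The comparison does not use connectedness or the distinction between association and disassociation. Those notions enter the symmetry and factorization results of [9], which we have not considered here.
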